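\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\brho}{\boldsymbol{\rho}}

\title{Single-Server Private Linear Transformation:\\ The Case of Leakage and Decoding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

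\begin{document}
\maketitle

\begin{abstract}
In single-server Private Linear Transformation with Joint Privacy (JPLT), a user obtains $L$ linear combinations of $D$ out of $K$ independent uniform messages, and hides which $D$ messages were used. Esmati, Heidarzadeh, and Sprintson gave the capacity $L/(K-D+L)$ under perfect privacy and exact recovery. We determine the capacity at every level of leakage, for all $K,D,L$. We assume that the support is uniform, and that the coefficient matrix is either a uniformly random MDS matrix over a field of order at least $6^K$, or a random generalized Reed--Solomon matrix over a field of order at least $K$. Under mutual information, the least download is the piecewise linear function that equals $n-D+L$ at leakage $\log\bigl(\binom KD/\binom nD\bigr)$, for $D\le n\le K$. The result extends to every symmetric convex leakage measure, and it allows interactive and nonlinear protocols. Under the same assumptions, and in the limit of long messages, we find the whole region of download, leakage, and error probability. In this limit, for $K>D$, a worst-case download of $K-D+L$ messages remains necessary with error $\varepsilon$ and maximal leakage $\gamma$ exactly when $(1-\varepsilon)2^{-\gamma}>1-D/K$. The converse bounds hold over every finite field, for any distribution on full-rank coefficient matrices without zero columns.
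\end{abstract}

\section{Introduction}

This work studies \emph{Private Linear Transformation (PLT)} when neither privacy nor recovery has to be perfect. A server holds $K$ messages, and a user needs $L$ linear combinations of $D$ of them. The set of these $D$ indices is the \emph{support} of the demand, and \emph{joint privacy} asks that the server learn nothing about it. The cases $L=D$ and $L=1$ are multi-message Private Information Retrieval (PIR) and private linear computation, respectively. A typical use is to project $D$ chosen attributes of a remote dataset onto $L$ dimensions without disclosing the choice.

Esmati, Heidarzadeh, and Sprintson~\cite{EHS} introduced this problem, called JPLT, and gave its capacity as $L/(K-D+L)$ for Maximum Distance Separable (MDS) coefficient matrices. The extended version~\cite{HES} takes the supremum over field sizes, and obtains the same value for uniformly random full-rank matrices. Later work considers several servers~\cite{KS,EH} and privacy of individual indices~\cite{HESind}. In all of these models the privacy condition is met exactly. For one server and $K\gg D$, joint privacy then costs almost the entire dataset. It is natural to ask how much can be saved by giving up a few bits about the support, or by failing occasionally.

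The closest answer is due to Lin, Kumar, Rosnes, Graell i Amat, and Yaakobi~\cite{Lin}. They found the download--leakage tradeoff of single-server PIR, which is the case $D=L=1$, under mutual information and maximal leakage (see~\cite{LinMulti} for several servers). Their optimal scheme downloads a set of messages that contains the desired one. One could apply it to PLT by treating each of the $\binom KD$ candidate demands as a separate file. This pays $L$ messages per candidate, and so wastes the linear dependencies among the candidates. Their converse concerns independent files, and does not apply for the same reason.

A second option is to time-share between a perfectly private protocol and a direct request. This is far from optimal in general (Remark~\ref{rem:size}). Nor does the converse of~\cite{EHS} identify the optimum. It uses a chain of $K-D+1$ particular supports, all of which remain possible after a perfectly private query. After a leaky query, the possible supports may form an arbitrary family. When $L<D$, such a family can cover many more indices than the number of downloaded messages.

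\subsection{Main Contributions}

We determine the exact download--leakage tradeoff of JPLT with a uniform support, for all $K,D,L$ and every symmetric convex leakage measure (Theorem~\ref{thm:zero}). The theorem of~\cite{EHS} is its endpoint of zero leakage, and the capacity results of~\cite{Lin} are its case $D=L=1$. To our knowledge, the tradeoff was not known for any $L<D<K$. For long messages we also find the optimal error probability, under an average download constraint (Theorem~\ref{thm:error}) and under a worst-case one (Theorem~\ref{thm:budget}). With perfect privacy, the latter result also covers priors that rank the messages by popularity.

The converse bounds need only that the coefficient matrix have full rank and no zero column. They rest on a sharp count of the supports that a code of given dimension can serve, which we derive from the set-pair method of Bollob\'as~\cite{Bol}. The matching protocol combines the subset idea of~\cite{Lin} with the code extension of~\cite{EHS}. It needs a property of the coefficient distribution that we call \emph{extendability}, and this property is necessary already at zero leakage. We prove it, above an explicit field size, for uniform MDS matrices and for uniform full-rank matrices without zero columns (Theorem~\ref{thm:ext}). For such fields, the second case answers a question left open in~\cite[Remark~4]{EHS}.

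\section{Problem Setup}\label{sec:setup}

Bold symbols are random variables, logarithms are binary unless a base is shown, and $[n]\triangleq\{1,\dots,n\}$. Let $\F_p$ be a field of order $p$, let $\F_q$ be an extension of it, and put $\theta\triangleq\log q$. Fix $1\le L\le D\le K$, and let $\cW$ be the collection of $D$-subsets of $[K]$. We write
\[
N_n\triangleq\binom nD,\quad c_n\triangleq n-D+L\quad(D\le n\le K),\qquad N_{D-1}=c_{D-1}\triangleq0,\qquad N\triangleq N_K .
\]

The server holds $\bX$, uniform on $\F_q^K$. The user holds a support $\bW\in\cW$, an $L\times D$ coefficient matrix $\bV$ over $\F_p$ with a publicly known law $\mu$, and a private key $\bR$. These four variables are independent. The support is uniform unless another prior is specified. The demand is $\bV\bX_{\bW}$.

We call $\mu$ \emph{admissible} if $\bV$ always has rank $L$ and no zero column. Every law on MDS matrices is admissible. Given matrices $(V_W)_{W\in F}$, where $F\subseteq\cW$, let $\overline V_W$ be the $L\times K$ matrix that has $V_W$ in the columns $W$ and zeros elsewhere. The \emph{rank of the family} is the dimension of the space spanned by the rows of all the $\overline V_W$. We call an admissible law $\mu$ \emph{extendable} if there are jointly distributed matrices $(\bV_W)_{W\in\cW}$, each with law $\mu$, that always form a family of rank at most $K-D+L$.

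A protocol has finitely many rounds and finite alphabets. Each query is a function of $(\bW,\bV,\bR)$ and the earlier answers. Each answer is an arbitrary function of $\bX$ and the queries so far. Let $\bA$ be the sequence of answers, and let $\bT$ be the transcript of all queries and answers. The user outputs an estimate $\widehat Z(\bT,\bW,\bV)$. The \emph{error probability} and the \emph{download}, measured in messages, are
\[
\varepsilon\triangleq\Pr\bigl(\widehat Z(\bT,\bW,\bV)\ne\bV\bX_{\bW}\bigr),\qquad
\Delta\triangleq H(\bA\mid\bW,\bV,\bR)/\theta .
\]
The cost in~\cite{EHS} is $H(\bA)/\theta\ge\Delta$, so our lower bounds apply to it too. For our protocol the two costs differ only through the entropy of the answer length, which the user knows in advance. They coincide when there is no time-sharing. A protocol has \emph{budget} $r\ge0$ if, for each value of $(\bW,\bV,\bR)$, the sequence $\bA$ takes at most $q^r$ values.

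Let $P_T$ be the law of $\bW$ given $\bT=T$. By Lemma~\ref{lem:rect} below, it is unchanged by further conditioning on $\bX$, so it is the server's posterior. \emph{Perfect privacy} means that $P_{\bT}$ always equals the prior. A \emph{leakage measure} is a continuous convex function $\Phi$ on the distributions on $\cW$ that is symmetric, i.e., invariant under all permutations of $\cW$. The \emph{leakage} is
\[
\Lambda\triangleq\E\,\Phi(P_{\bT}).
\]
For $\Phi(P)=\log N-H(P)$, this is the mutual information $I(\bW;\bT)$. For $\Phi(P)=N\max_WP(W)$, the number $\log\Lambda$ is the \emph{maximal leakage}~\cite{IWK}. The total variation distance from the uniform prior is a third example.

The \emph{capacity} under a leakage constraint is the supremum of $L/\Delta$ over the protocols with $\varepsilon=0$ that meet the constraint.

\section{A Necessary Condition on the Decodable Supports}

A leaky answer need not serve every support. The following lemma limits the supports that it can serve.

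\begin{lemma}\label{lem:count}
Let $D\le n\le K$ and $F\subseteq\cW$. Let $(V_W)_{W\in F}$ be matrices of rank $L$ without zero columns that form a family of rank at most $n-D+L$. Then $|F|\le\binom nD$. Moreover, there is an injection $\sigma$ from $F$ to the $D$-subsets of $[n]$ such that $W\cap[n]\subseteq\sigma(W)$ for all $W\in F$.
\end{lemma}

\begin{proof}
Let $C\subseteq\F_p^K$ be the span of the rows of all the $\overline V_W$. For $W\in F$, let $C_W$ consist of the words of $C$ that vanish outside $W$, so that $\dim C_W\ge L$. View the coordinates outside $W$ as linear functionals on $C$. Their common kernel is $C_W$, so their span has dimension $\dim C-\dim C_W\le n-D$. Since $n-D\le K-D$, we can choose $B_W\subseteq[K]\setminus W$ of size exactly $n-D$ whose functionals have the same span. A word of $C$ that vanishes on $B_W$ then lies in $C_W$.

Suppose that $W'\in F$ is disjoint from $B_W$. The rows of $\overline V_{W'}$ vanish on $B_W$, and hence outside $W$. As $V_{W'}$ has no zero column, this gives $W'\subseteq W$. Therefore
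\begin{equation}\label{eq:pairs}
W'\cap B_W=\emptyset\iff W'=W\qquad(W,W'\in F).
\end{equation}

Take $u_1,\dots,u_K\in\mathbb R^n$ such that any $n$ of them are independent, for instance Vandermonde vectors. For $S\subseteq[K]$, let $u_S$ be the exterior product of the $u_i$, $i\in S$, in increasing order of $i$. By~\eqref{eq:pairs}, $u_{W'}\wedge u_{B_W}\neq0$ exactly when $W'=W$. Multiplying a linear relation among the $u_{W'}$ by $u_{B_W}$ thus shows that its coefficient at $W$ is zero. So the vectors $u_W$, $W\in F$, are independent in $\bigwedge^D\mathbb R^n$.

The products $u_S$, for the $D$-subsets $S$ of $[n]$, form a basis of this space. The coordinate matrix of the $u_W$ in this basis has a nonsingular $|F|\times|F|$ submatrix. A nonzero term in the expansion of its determinant gives an injection $\sigma$ such that $u_{\sigma(W)}$ occurs in $u_W$ with a nonzero coefficient. Every basis vector occurring in $u_W$ contains the factors $u_i$ with $i\in W\cap[n]$. Hence $W\cap[n]\subseteq\sigma(W)$.
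\end{proof}

In coding terms, a code of dimension $k\ge L$ has at most $\binom{k+D-L}{D}$ sets of size $D$ that are supports of $L$-dimensional subcodes. An MDS code on $k+D-L$ coordinates meets this bound. Unlike the matroid bound on the number of minimal codewords (see~\cite{AAC}), the bound does not grow with the length.

The passage from~\eqref{eq:pairs} to $|F|\le\binom nD$ is the theorem of Bollob\'as~\cite{Bol}, and the exterior-product proof is that of Lov\'asz~\cite{Lov}. We reproduced it in order to extract $\sigma$, a step in the spirit of Kalai's algebraic shifting~\cite{Kal}; see also~\cite{SW}.

\section{Main Results}

Let $\mathcal S$ consist of the pairs $(D-1,0)$ and $(K,1)$, and all pairs $(n,s)$ with integer $D\le n<K$ and $0\le s\le1$. For $(n,s)\in\mathcal S$, consider a distribution on $\cW$ that spreads mass $s$ evenly over $N_n$ supports and mass $1-s$ evenly over the others. Let $\varphi_{n,s}$ be the value of $\Phi$ on it.

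\begin{theorem}\label{thm:zero}
Let the support be uniform, and let $\Phi$ be any leakage measure. Put
\[
\mathcal R_0\triangleq\operatorname{conv}\{(c_n,\varphi_{n,1}):D\le n\le K\}.
\]
The following statements hold for every $q$.
\begin{itemize}
\item[(i)] If $\mu$ is admissible, then for every protocol with $\varepsilon=0$, the pair $(\Delta,\Lambda)$ is coordinatewise at least some point of $\mathcal R_0$.
\item[(ii)] If $\mu$ is extendable, every point of $\mathcal R_0$ is attained with $\varepsilon=0$ by a one-round linear protocol.
\item[(iii)] If $\mu$ is admissible and some perfectly private protocol has $\varepsilon=0$ and $\Delta=K-D+L$, then $\mu$ is extendable.
\end{itemize}
In particular, let $\mu$ be extendable and $D<n\le K$. Under the constraint $I(\bW;\bT)\le\lambda$, the capacity is
\begin{equation}\label{eq:MI}
L\left(n-D+L-\frac{\lambda-\log(N/N_n)}{\log\bigl(n/(n-D)\bigr)}\right)^{-1}
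\quad\text{for }\ \frac N{N_n}\le2^\lambda\le\frac N{N_{n-1}} .
\end{equation}
With maximal leakage at most $\gamma$, the capacity is
\begin{equation}\label{eq:ML}
L\left(n-D+L-\frac{n-D}{D}\Bigl(\frac{2^\gamma N_n}{N}-1\Bigr)\right)^{-1}
\quad\text{for }\ \frac N{N_n}\le2^\gamma\le\frac N{N_{n-1}} .
\end{equation}
Both capacities equal $1$ once the permitted leakage reaches $\log N$.
\end{theorem}

The next two theorems allow errors. They involve the constant $\kappa\triangleq K\log(N+1)$, which depends on neither $p$ nor $q$.

\begin{theorem}\label{thm:error}
Let the support be uniform, let $\Phi$ be any leakage measure, and put
\[
\mathcal R\triangleq\operatorname{conv}\{(c_n,\varphi_{n,s},1-s):(n,s)\in\mathcal S\}.
\]
If $\mu$ is admissible, then for every protocol, $(\Delta+\kappa/\theta,\Lambda,\varepsilon)$ is coordinatewise at least some point of $\mathcal R$. If $\mu$ is extendable, then for every point of $\mathcal R$ and every $q$, some one-round linear protocol has $(\Delta,\Lambda,\varepsilon)$ coordinatewise at most that point. Thus, for extendable $\mu$, the region $\mathcal R$ gives the exact tradeoff as $q\to\infty$.
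\end{theorem}

A prior $\pi$ on $\cW$ is \emph{ranked} if $\pi(W)$ does not decrease when an index of $W$ is replaced by a smaller index outside $W$. An example is $\pi(W)\propto\prod_{i\in W}w_i$ with popularities $w_1\ge\dots\ge w_K>0$.

\begin{theorem}\label{thm:budget}
Fix $r\ge0$. Let $n$ be the largest integer in $\{D-1,\dots,K\}$ with $c_n\le r$, and put $\delta\triangleq2^\kappa q^{\,r-\lfloor r\rfloor-1}$, which tends to $0$ as $q\to\infty$. Consider protocols with budget $r$ in either of the following settings.
\begin{itemize}
\item[(i)] The support is uniform and the maximal leakage is at most $\gamma\ge0$. Put $s^*\triangleq\min\{1,2^\gamma N_n/N\}$.
\item[(ii)] The support has a ranked prior and privacy is perfect. Put $s^*\triangleq\Pr(\bW\subseteq[n])$.
\end{itemize}
If $\mu$ is admissible, every such protocol has $1-\varepsilon\le s^*+\delta$. If $\mu$ is extendable, some such protocol has $1-\varepsilon\ge s^*$.
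\end{theorem}

It remains to say which laws are extendable. A \emph{random Generalized Reed--Solomon (GRS) matrix} has entries $\nu_j\omega_j^{i-1}$, where the $\nu_j$ are independent and uniform in $\F_p\setminus\{0\}$, and $(\omega_1,\dots,\omega_D)$ is an independent uniform tuple of distinct elements of $\F_p$.

\begin{theorem}\label{thm:ext}
The uniform law on $L\times D$ MDS matrices, and the uniform law on $L\times D$ matrices of rank $L$ without zero columns, are extendable whenever
\[
p\ge p_0\triangleq2\binom K{D-L}\sum_{j=0}^D2^j\binom Kj .
\]
This holds in particular when $p\ge6^K$. The law of a random GRS matrix is extendable whenever $p\ge K$.
\end{theorem}

Section~\ref{sec:conv} proves the converse statements, by reducing an arbitrary protocol to Lemma~\ref{lem:count}. Section~\ref{sec:ach} gives the matching \emph{Shortened Code protocol}, and proves Theorem~\ref{thm:ext}. The GRS part of Theorem~\ref{thm:ext} is a restatement of the construction in~\cite{EHS}.

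\begin{remark}\label{rem:size}
At $\lambda=0$, formula~\eqref{eq:MI} gives $L/(K-D+L)$. For $D=L=1$, formulas~\eqref{eq:MI} and~\eqref{eq:ML} give Theorems~2 and~3 of~\cite{Lin}. To see the size of the gain, take $K=1000$, $D=10$, and $L=2$. The support then has about $77.8$ bits of entropy, and perfect privacy costs $992$ messages. A mutual information of $10.1$ bits brings the cost down to at most $492$ messages. Time-sharing with a direct request needs more than $860$ at that leakage.
\end{remark}

\begin{remark}
Theorem~\ref{thm:budget}(i) shows exactly how far the value $K-D+L$ survives under a worst-case download constraint. Let $K>D$, and let $\mu$ be extendable. Note that $N_{K-1}/N=1-D/K$. If
\[
(1-\varepsilon)2^{-\gamma}>1-D/K,
\]
then no fixed budget $r<K-D+L$ allows error at most $\varepsilon$ and maximal leakage at most $\gamma$ once $q$ is large. Otherwise the budget $K-D+L-1$ suffices for every $q$.
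\end{remark}

\begin{remark}\label{rem:ext}
Theorem~\ref{thm:ext} is of use even under perfect privacy. The protocol of~\cite{EHS} extends a parity-check matrix of $V$ to an MDS matrix $h$ with $K$ columns. This makes every support possible, but it does not by itself make the supports equally likely. If the extension is chosen uniformly, the posterior probability of $W$ is inversely proportional to the number of MDS extensions of the submatrix $h_W$. Lemma~\ref{lem:ext} supplies weights on the extensions for which privacy is exact.
\end{remark}

\begin{remark}
Some condition on the field is unavoidable. For $p=2$ and $(K,D,L)=(4,3,1)$, the only MDS matrix is $[1\ 1\ 1]$. The four binary words of length $4$ and weight $3$ are independent, so this law is not extendable. We do not claim that $p_0$ is the smallest sufficient field size. We also leave open the case of positive leakage with a nonuniform prior.
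\end{remark}

\section{Proof of Converse}\label{sec:conv}

Throughout this section $\mu$ is admissible. The first two lemmas hold for any prior on $\cW$. The first is the rectangle property of communication complexity~\cite{KN}. For a transcript $T$, let $\cX_T$ be the set of datasets for which the server, on receiving the queries in $T$, returns the answers in $T$.

\begin{lemma}\label{lem:rect}
Given $\bT=T$, the dataset $\bX$ is uniform on $\cX_T$ and independent of $(\bW,\bV,\bR)$. Moreover, $\E\log|\cX_{\bT}|=(K-\Delta)\theta$. If the protocol has budget $r$, then $\E\,|\cX_{\bT}|^{-1}\le q^{r-K}$.
\end{lemma}

\begin{proof}
Let $\mathcal U_T$ be the set of triples $(W,V,R)$ that produce each query in $T$ from the answers preceding it in $T$. By induction on the rounds, $\bT=T$ exactly when $\bX\in\cX_T$ and $(\bW,\bV,\bR)\in\mathcal U_T$. The first claim follows, because $\bX$ is uniform and independent of the triple.

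Now fix a value of the triple. The answers determine the transcript, and each transcript $T$ that can occur has probability $|\cX_T|/q^K$. Averaging over the triple gives $\Delta\theta=\E\log(q^K/|\cX_{\bT}|)$. Likewise, the conditional mean of $q^K/|\cX_{\bT}|$ is the number of transcripts that can occur, which is at most $q^r$ under budget $r$.
\end{proof}

With errors, the supports that are decoded correctly depend on the data and on the coefficients. To handle this, we run the decoder for all supports on one transcript. Draw $(\bT,\bX)$ as in the protocol. Given $\bT=T$, and independently of $\bX$, draw a matrix $\bV_W$ for each $W\in\cW$ independently, from the law of $\bV$ given $\bT=T$ and $\bW=W$. If $P_T(W)=0$, use the law $\mu$ instead. Define
\[
\bF\triangleq\bigl\{W\in\cW:\ P_{\bT}(W)>0,\ \ \widehat Z(\bT,W,\bV_W)=\bV_W\bX_W\bigr\},
\]
and let $\brho$ be the rank of the family $(\bV_W)_{W\in\bF}$.

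\begin{lemma}\label{lem:virtual}
\begin{itemize}
\item[(a)] $1-\varepsilon=\E\,P_{\bT}(\bF)$.
\item[(b)] $\E\brho\le\Delta+\kappa/\theta$. If $\varepsilon=0$, then $\E\brho\le\Delta$.
\item[(c)] If the protocol has budget $r$, then $\Pr(\brho>r)\le2^\kappa q^{\,r-\lfloor r\rfloor-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\bY\triangleq(\bT,(\bV_W)_{W\in\cW})$. By Lemma~\ref{lem:rect} and the construction, $\bX$ is uniform on $\cX_{\bT}$ given $\bY$.

(a) Given $(\bY,\bX)$, draw $\bW'$ from $P_{\bT}$. By Lemma~\ref{lem:rect}, the tuple $(\bT,\bX,\bW',\bV_{\bW'})$ has the same law as $(\bT,\bX,\bW,\bV)$. Hence $1-\varepsilon=\Pr(\bW'\in\bF)=\E\,P_{\bT}(\bF)$.

(b) Go through $\bF$ in a fixed order, and keep each support that increases the rank. The resulting subfamily $\bF'$ has rank $\brho$ and at most $K$ members, so it takes at most $(N+1)^K=2^\kappa$ values. The dataset satisfies the linear system
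\begin{equation}\label{eq:system}
\bV_W\bX_W=\widehat Z(\bT,W,\bV_W),\qquad W\in\bF'.
\end{equation}
This system is determined by $(\bY,\bF')$. Its rank over $\F_q$ equals its rank $\brho$ over $\F_p$, so it has at most $q^{K-\brho}$ solutions. Therefore
\[
(K-\Delta)\theta=H(\bX\mid\bY)\le H(\bF'\mid\bY)+H(\bX\mid\bY,\bF')\le H(\bF'\mid\bY)+(K-\E\brho)\theta .
\]
We always have $H(\bF'\mid\bY)\le\kappa$. If $\varepsilon=0$, then (a) forces $\bF=\{W:P_{\bT}(W)>0\}$ almost surely. In that case $\bF'$ is a function of $\bY$, and $H(\bF'\mid\bY)=0$.

(c) Fix $\bY$. A dataset that gives $\brho>r$ solves one of at most $2^\kappa$ systems~\eqref{eq:system} of rank at least $\lfloor r\rfloor+1$. So $\Pr(\brho>r\mid\bY)\le2^\kappa q^{K-\lfloor r\rfloor-1}/|\cX_{\bT}|$. Take expectations and apply Lemma~\ref{lem:rect}.
\end{proof}

\begin{lemma}\label{lem:conv}
Parts (i) and (iii) of Theorem~\ref{thm:zero} hold, and so do the statements for admissible $\mu$ in Theorems~\ref{thm:error} and~\ref{thm:budget}.
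\end{lemma}

\begin{proof}
Set $\mathbf n\triangleq D-1$ if $\bF$ is empty. Otherwise $\brho\ge L$, and we set $\mathbf n\triangleq\min\{K,\brho+D-L\}$. Then
\begin{equation}\label{eq:n}
c_{\mathbf n}\le\brho\qquad\text{and}\qquad|\bF|\le N_{\mathbf n}.
\end{equation}
The second inequality is trivial for $\mathbf n\in\{D-1,K\}$, and is Lemma~\ref{lem:count} otherwise.

\emph{Theorem~\ref{thm:error} and Theorem~\ref{thm:zero}(i).} Enlarge $\bF$ by a fixed rule to a family $\bF^+$ of exactly $N_{\mathbf n}$ supports. Put $\mathbf s\triangleq P_{\bT}(\bF^+)$, so that $(\mathbf n,\mathbf s)\in\mathcal S$. Average $P_{\bT}$ over the permutations of $\cW$ that preserve $\bF^+$. The result spreads mass $\mathbf s$ evenly over $\bF^+$ and the remaining mass evenly over its complement. Convexity and symmetry of $\Phi$ therefore give $\Phi(P_{\bT})\ge\varphi_{\mathbf n,\mathbf s}$. Together with~\eqref{eq:n} and Lemma~\ref{lem:virtual}, this yields
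\[
\Delta+\kappa/\theta\ge\E\,c_{\mathbf n},\qquad\Lambda\ge\E\,\varphi_{\mathbf n,\mathbf s},\qquad\varepsilon\ge\E(1-\mathbf s).
\]
The right-hand sides form a point of $\mathcal R$. If $\varepsilon=0$, the term $\kappa/\theta$ can be dropped, and almost surely $\mathbf s=1$ and $\mathbf n\ge D$. The first two right-hand sides then form a point of $\mathcal R_0$.

\emph{Theorem~\ref{thm:zero}(iii).} Perfect privacy makes $\bT$ independent of $\bW$. Hence, for every $W$,
\[
\Pr(\bV_W=V)=\sum_T\Pr(\bT=T\mid\bW=W)\Pr(\bV=V\mid\bT=T,\bW=W)=\mu(V).
\]
Since $\varepsilon=0$, we have $\bF=\cW$ almost surely. By~\eqref{eq:n}, $\mathbf n=K$ and $\brho\ge c_K$. But $\E\brho\le\Delta=c_K$, so $\brho=c_K$ almost surely. The matrices $\bV_W$ thus show that $\mu$ is extendable.

\emph{Theorem~\ref{thm:budget}.} If $\brho\le r$, then $\mathbf n\le n$ by~\eqref{eq:n}. In setting (i), this implies $P_{\bT}(\bF)\le N_n\max_WP_{\bT}(W)$. Parts (a) and (c) of Lemma~\ref{lem:virtual} give
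\[
1-\varepsilon\le N_n\,\E\max_WP_{\bT}(W)+\delta\le2^\gamma N_n/N+\delta .
\]
As also $1-\varepsilon\le1$, the claim follows.

In setting (ii) we have $P_{\bT}=\pi$, and it suffices to show that $\brho\le r$ implies $\pi(\bF)\le s^*$. This is clear if $n=K$ or $\bF=\emptyset$. Otherwise $\brho=c_{\mathbf n}\le c_n$, and Lemma~\ref{lem:count} provides an injection $\sigma$. The set $\sigma(W)$ arises from $W$ by replacing its indices above $n$ with indices in $[n]\setminus W$. Hence $\pi(W)\le\pi(\sigma(W))$. Summing over $W\in\bF$ gives $\pi(\bF)\le\Pr(\bW\subseteq[n])$.
\end{proof}

\section{Achievability Scheme}\label{sec:ach}

Let $\mu$ be extendable, and fix a joint law of $(\bV_{W'})_{W'\in\cW}$ as in the definition. The \emph{Shortened Code protocol} has a parameter $(n,s)\in\mathcal S$. For $n=D-1$ nothing is sent. For $n\ge D$ it runs as follows.

\medskip
\textbf{Step 1:} The user, who holds $(W,V)$, chooses an $n$-subset $U$ of $[K]$. With probability $s$ it is uniform among the $n$-subsets that contain $W$. Otherwise it is uniform among those that do not. Independently of this choice, the user draws $(V_{W'})_{W'\in\cW}$ from the fixed joint law, conditioned on $V_W=V$. Let $G$ be the reduced row echelon basis of the span of the rows of all $\overline V_{W'}$ with $W'\subseteq U$. The query is $(U,G)$.

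\medskip
\textbf{Step 2:} The server returns $y=GX$.

\medskip
\textbf{Step 3:} If $W\subseteq U$, there is a matrix $M$ with $MG=\overline V_W$, and the user outputs $My=VX_W$. Otherwise the user outputs zero.

\begin{example}
Let $(K,D,L)=(6,3,2)$ and $(n,s)=(4,1)$, and let $\mu$ be uniform on the MDS matrices over $\F_7$. Since $D-L=1$, a suitable joint law is easy to give. Draw a row $h$ of six independent uniform nonzero elements, and let $V_{W'}$ be a uniform basis of the kernel of $h_{W'}$.

Suppose that the user wants $Z_1=X_1+X_2+X_3$ and $Z_2=X_1+2X_2+3X_3$. Up to scaling, this forces $(h_1,h_2,h_3)=(1,5,1)$. Say the user draws $U=\{1,2,3,5\}$ and $h_5=2$. Then
\[
G=\begin{bmatrix}1&0&0&0&3&0\\0&1&0&0&1&0\\0&0&1&0&3&0\end{bmatrix},
\qquad Z_1=y_1+y_2+y_3,\qquad Z_2=y_1+2y_2+3y_3 .
\]
The download is $3$ messages, compared with $5$ under perfect privacy. Four of the $20$ supports remain, and they are equally likely, so the mutual information is $\log5$. By Theorem~\ref{thm:zero}, no error-free protocol with this download leaks less.
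\end{example}

\begin{lemma}\label{lem:ach}
For a uniform support, the Shortened Code protocol has budget $c_n$, download $c_n$, leakage $\varphi_{n,s}$, and error probability at most $1-s$.
\end{lemma}

\begin{proof}
The case $n=D-1$ is trivial, so let $n\ge D$. Fix a $(D-1)$-subset $I$ of $U$. For each $j\notin U$, some row of $\overline V_{I\cup\{j\}}$ is nonzero at $j$, and this row vanishes at all other coordinates outside $U$. These $K-n$ rows are independent modulo the row space of $G$, which is supported on $U$. The whole family has rank at most $c_K$, so $G$ has at most $c_K-(K-n)=c_n$ rows. It cannot have fewer. For $n=D$ this holds because $V_U$ has rank $L$, and for $n>D$ Lemma~\ref{lem:count} would otherwise give $N_n\le N_{n-1}$. So, for every value of the user's variables, the answer is uniform on $\F_q^{c_n}$. This gives the budget and the download, and shows that the answer does not affect the posterior.

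Because $\bV$ has law $\mu$, the family drawn in Step~1 has the fixed joint law, whatever the values of $\bW$ and $U$. The matrix $G$ is a function of $U$ and this family. Hence the posterior given $(U,G)$ is the posterior given $U$. The probability of choosing $U$ depends only on whether $W\subseteq U$, so this posterior is constant on the $N_n$ supports inside $U$, and constant on the others. By symmetry, its mass inside $U$ is the same for every $U$, and so equals $\Pr(\bW\subseteq U)=s$. The leakage is therefore $\varphi_{n,s}$, and Step~3 succeeds with probability at least $s$.
\end{proof}

\begin{proof}[Completion of the proofs of Theorems~\ref{thm:zero}--\ref{thm:budget}]
The user may draw $(n,s)$ from a finitely supported law, independently of everything else, and announce it. This averages the download, leakage, and error, and proves achievability for $\mathcal R$ and $\mathcal R_0$.

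For mutual information, $\varphi_{n,1}=\log(N/N_n)$ and $\varphi_{n-1,1}-\varphi_{n,1}=\log\bigl(n/(n-D)\bigr)$. For maximal leakage, $\varphi_{n,1}=N/N_n$ and $\varphi_{n-1,1}-\varphi_{n,1}=(N/N_n)\,D/(n-D)$. In both cases the differences are positive and decrease with $n$, while $c_n-c_{n-1}=1$ for $n>D$. The lower boundary of $\mathcal R_0$ therefore joins consecutive points, which gives~\eqref{eq:MI} and~\eqref{eq:ML}. Its endpoint $n=D$ has download $L$.

For Theorem~\ref{thm:budget}(i), use the parameter $(n,s^*)$. Nothing leaks if $n=D-1$. Otherwise $s^*\ge N_n/N$, so the largest posterior probability is $s^*/N_n\le2^\gamma/N$, as required. For Theorem~\ref{thm:budget}(ii), send nothing if $n=D-1$, and otherwise always take $U=[n]$ in Step~1. The query is then independent of $\bW$ under any prior, and decoding succeeds whenever $\bW\subseteq[n]$.
\end{proof}

We turn to Theorem~\ref{thm:ext}. Over a large field, the submatrices of a uniform MDS matrix are nearly uniform, and we correct the weights to make them exactly uniform. This is a fractional clique decomposition problem. We follow the perturbation method that Dukes~\cite{Duk} used for dense hypergraphs (see also~\cite{BKL}), and use Hoeffding's decomposition~\cite{Hoe} to solve the unperturbed system.

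\begin{lemma}\label{lem:ext}
Let $1\le t\le L$ and $p\ge p_0$. The uniform law on the $L\times D$ matrices of rank $L$ in which every $t$ columns are independent is extendable.
\end{lemma}

\begin{proof}
Such matrices exist because $p\ge p_0>D$ (take a Vandermonde matrix), and the law is admissible. Put $m\triangleq D-L$. If $m=0$, every family has rank at most $K=c_K$. So let $m\ge1$, and put
\[
\Sigma\triangleq\F_p^m,\qquad\eta\triangleq\frac1p\binom Km,\qquad\Gamma\triangleq\sum_{j=0}^D2^j\binom Kj .
\]
The hypothesis says that $\eta\Gamma\le1/2$. Call a tuple of at least $D$ columns from $\Sigma$ \emph{good} if every $D-t$ of its columns span $\Sigma$.

\emph{Reduction to parity checks.} Let $V$ have rank $L$, and let $a\in\Sigma^D$ be a parity-check matrix of its row space. The columns of $V$ in a $t$-set $I$ are dependent exactly when some nonzero combination of the rows of $a$ vanishes outside $I$, that is, when the columns of $a$ outside $I$ do not span $\Sigma$. So $V$ belongs to our class exactly when $a$ is good. All subspaces of a given dimension have equally many bases. Hence a uniform basis of the kernel of a uniform good $a\in\Sigma^D$ has the required law.

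It therefore suffices to find a law on good tuples $h\in\Sigma^K$ under which each $h_W$, $W\in\cW$, is uniform on the good $D$-tuples. We then take $V_W$ to be a uniform basis of $\ker h_W$. All rows of all the $\overline V_W$ lie in $\ker h$, which has dimension $K-m=c_K$.

\emph{Most extensions are good.} Append a column to a good tuple of length $i\ge D$. Any $D-t-1$ old columns have rank at least $m-1$. So the new tuple is good unless the new column lies in a hyperplane spanned by $m-1$ old columns. For a uniform column, this has probability at most $\binom i{m-1}/p$. Let $\bh$ be uniform on $\Sigma^K$, and let $g$ be the indicator that $\bh$ is good. For every good $a\in\Sigma^D$ and every $W\in\cW$,
\begin{equation}\label{eq:psi}
\psi(a)\triangleq\Pr(g=0\mid\bh_W=a)\le\frac1p\sum_{i=D}^{K-1}\binom i{m-1}\le\eta .
\end{equation}
Set $\psi(a)\triangleq0$ if $a$ is not good. Let $\mathcal L$ be the space of real functions on $\Sigma^D$ that are symmetric in their $D$ arguments and vanish off the good tuples. The function $\psi$ does not depend on $W$, and it belongs to $\mathcal L$. All norms below are maximum norms.

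\emph{Prescribing the marginals.} For $f\in\mathcal L$ and $I\subseteq[K]$ with $|I|\le D$, let $f_I(h)$ be the average of $f(h_I,z)$ over $z\in\Sigma^{D-|I|}$. Define a symmetric function on $\Sigma^K$ by
\[
\mathcal Ef\triangleq\sum_{J\subseteq[K],\,|J|\le D}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}f_I .
\]
There are $\Gamma$ terms, so $\|\mathcal Ef\|\le\Gamma\|f\|$. We have $\E[f_I\mid\bh_W]=f_{I\cap W}$. If $J$ contains some $j\notin W$, then after conditioning on $\bh_W$ the terms $I$ and $I\cup\{j\}$ of the inner sum cancel, for each $I\subseteq J\setminus\{j\}$. The terms with $J\subseteq W$ add up to $f_W$ by inclusion--exclusion. Thus
\begin{equation}\label{eq:marg}
\E[\mathcal Ef\mid\bh_W=a]=f(a).
\end{equation}

\emph{Correcting the weights.} Define $(\mathcal Mf)(a)\triangleq\E[g\,\mathcal Ef\mid\bh_W=a]$. By symmetry, this does not depend on $W$ and is symmetric in $a$. It vanishes when $a$ is not good, since then $g=0$. So $\mathcal M$ is a linear map from $\mathcal L$ to itself. For good $a$, equations~\eqref{eq:psi} and~\eqref{eq:marg} give
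\[
|(\mathcal Mf)(a)-f(a)|=\bigl|\E[(1-g)\,\mathcal Ef\mid\bh_W=a]\bigr|\le\eta\Gamma\|f\|\le\tfrac12\|f\| .
\]
Hence $\|\mathcal Mf\|\ge\frac12\|f\|$, and $\mathcal M$ is invertible because $\mathcal L$ has finite dimension. Let $f\triangleq\mathcal M^{-1}\psi$. Then $\|f\|\le2\eta$ and $\|\mathcal Ef\|\le2\eta\Gamma\le1$. The weight
\[
w\triangleq g\,(1+\mathcal Ef)
\]
is therefore nonnegative, and it vanishes off the good tuples. For every good $a$ and every $W$,
\[
\E[w\mid\bh_W=a]=1-\psi(a)+(\mathcal Mf)(a)=1,
\]
while this conditional mean is $0$ for all other $a$. Drawing $h$ with probability proportional to $w(h)$ gives the desired law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
The two uniform laws are the cases $t=L$ and $t=1$ of Lemma~\ref{lem:ext}. Since $\binom K{D-L}\le2^{K-1}$ and $\sum_j2^j\binom Kj\le3^K$, we have $p_0\le6^K$.

For GRS matrices we use the construction of~\cite{EHS}. Draw a uniform tuple $(\omega_1,\dots,\omega_K)$ of distinct elements and, independently, independent uniform nonzero elements $\alpha_1,\dots,\alpha_K$. Put $b_W(x)\triangleq\prod_{k\notin W}(x-\omega_k)$, and let $V_W$ have the entries $\alpha_jb_W(\omega_j)\omega_j^{i-1}$, for $i\in[L]$ and $j\in W$. Given the points $\omega_k$, the multipliers $\alpha_jb_W(\omega_j)$, $j\in W$, are independent and uniform in $\F_p\setminus\{0\}$. So $V_W$ is a random GRS matrix, and in particular it is MDS. Each row of $\overline V_W$ equals $(\alpha_jb(\omega_j))_{j\in[K]}$ for a polynomial $b$ of degree less than $K-D+L$. The family thus has rank at most $K-D+L$.
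\end{proof}

\end{document}
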